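\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\osp}{\omega_{\rm sp}}
\newcommand{\ode}{\omega_{\rm de}}

\title[Detection orders in sparse and dense moment relaxations]
{Detection orders for finite convergence in sparse and dense moment relaxations}
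\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the smallest orders $\osp$ and $\ode$ at which flat rank conditions, applied to maximal-rank solutions, certify the finite convergence of the correlatively sparse and of the dense moment relaxations of a polynomial optimization problem. This addresses a question of Fantuzzi and Fuentes. Suppose that the cliques have the running intersection property, the constraints are at most quadratic, and $\osp$ is finite. Let $\kappa$ be the largest number of connected components of the set of variables on which two minimizers differ. We prove that $\ode\le\osp$ if $\kappa\le1$, that $\kappa+1\le\ode\le\kappa(\osp-1)+2$ otherwise, and that both upper bounds are attained. For chains of two-variable cliques with a fixed clique rank and a fixed overlap rank, we show that the smallest possible $\ode$ grows with the number $n$ of variables like $1$, $n^{1/3}$, $n^{1/2}$ or $n$, and we find the exact rank thresholds between these regimes. We also give examples in which $\ode$ is fixed while $\osp$ grows at least like $n^{\ode-2}$.
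\end{abstract}

\maketitle

\section{Introduction}

The usual way to recognize that a moment relaxation \cite{Lasserre2001} has solved a polynomial optimization problem (POP) is to check that its optimal moment matrix has a flat truncation \cite{CurtoFialkow2000,Nie2013}. Fantuzzi and Fuentes \cite{FF} extended this test to the relaxations of \cite{Waki2006,Lasserre2006}, which exploit correlative sparsity. They noticed that their test can succeed at a lower order than the dense test, although the sparse relaxation is the weaker of the two. They also gave a POP for which the opposite happens, and asked for a description of the regimes in which each behaviour occurs \cite[\S5.2.4]{FF}.

Here we determine how much earlier the sparse test can succeed, and which feature of the minimizers is responsible. For chains of cliques with constant ranks, we also determine the best lower bound on the dense order that follows from the sparse ranks. We fix the terminology next, state the results in \S\ref{ss:results}, and compare them with the literature in \S\ref{ss:previous}.

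\subsection{Flat rank conditions and detection orders}
Let the \emph{cliques} $\Delta_1,\dots,\Delta_m$ cover $[n]:=\{1,\dots,n\}$. For $S\subseteq[n]$, write $\x_S$ for the subvector of $\x\in\R^n$ indexed by $S$, and set $Y_S:=\{\x_S:\x\in Y\}$ for $Y\subseteq\R^n$. Given polynomials $f_i$ and vectors of polynomials $\vec g_i$, consider
\begin{equation}\label{e:pop}\tag{POP}
 f^*:=\inf_{\x\in\R^n}\ f(\x):=\sum_{i=1}^m f_i(\x_{\Delta_i})
 \quad\text{s.t.}\quad \vec g_i(\x_{\Delta_i})\ge0\quad\forall i\in[m].
\end{equation}
We denote its set of minimizers by $X$. The \emph{overlaps} are the sets $S_i:=\Delta_i\cap(\Delta_1\cup\dots\cup\Delta_{i-1})$, with $S_1=\varnothing$. Throughout, we assume the running intersection property
\begin{equation}\label{e:rip}\tag{RIP}
 \text{for every } i\ge2 \text{ there is } \pi(i)<i \text{ with } S_i\subseteq\Delta_{\pi(i)}.
\end{equation}
We also assume that $d_i:=\max\{1,\lceil\frac12\deg\vec g_i\rceil\}$ has the same value $d$ for all $i$ (but see Remark~\ref{r:unequal}). This holds with $d=1$ if the constraints are at most quadratic or absent.

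Let $\omega_0$ be the least integer with $\omega_0\ge d$ and $2\omega_0\ge\deg f$, and let $\omega\ge\omega_0$. Consider vectors $\y=(y_\alpha)$ indexed by the multi-indices $\alpha$ of degree at most $2\omega$ whose support lies in a clique, and let $L_\y$ be the linear functional $\x^\alpha\mapsto y_\alpha$. Let $\R[\x_S]_t$ be the space of polynomials in $\x_S$ of degree at most $t$. If $S$ lies in a clique and $t\le\omega$, the \emph{moment matrix} $\M^t_S(\y)$ represents the quadratic form $p\mapsto L_\y(p^2)$ on $\R[\x_S]_t$. The \emph{localizing matrix} $\M^\omega_{\Delta_i}(\vec g_i\y)$ has one diagonal block for each entry $g$ of $\vec g_i$, representing $p\mapsto L_\y(gp^2)$ on $\R[\x_{\Delta_i}]_{\omega-\lceil(\deg g)/2\rceil}$. The sparse relaxation of order $\omega$ is
\begin{equation}\label{e:mom}\tag{MOM}
 f^*_\omega:=\inf_\y\ L_\y(f)\quad\text{s.t.}\quad y_{\vec0}=1,\quad
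 \M^\omega_{\Delta_i}(\y)\succeq0,\quad \M^\omega_{\Delta_i}(\vec g_i\y)\succeq0\quad\forall i\in[m].
\end{equation}
We call $\y$ \emph{flat} if, for some $t$ with $\omega_0\le t\le\omega$,
\begin{equation}\label{e:flat}
 \rank\M^t_{\Delta_i}(\y)=\rank\M^{t-d}_{\Delta_i}(\y)
 \quad\text{and}\quad
 \rank\M^t_{S_i}(\y)=\rank\M^{t-1}_{S_i}(\y)\qquad\forall i\in[m].
\end{equation}
It is proved in \cite{FF} that a flat optimal solution certifies $f^*_\omega=f^*$.

If $f^*_\omega=f^*$, the moments of the Dirac measure at any minimizer are optimal and flat. For the comparison of orders to be meaningful, we therefore follow \cite[\S5.2.4]{FF} and consider \emph{maximal-rank solutions}. These are the optimal solutions that maximize $\sum_i\rank\M^\omega_{\Delta_i}(\y)$, and they are what interior-point solvers typically return. The \emph{sparse detection order} $\osp$ is the least $\omega$ for which \eqref{e:mom} has a flat maximal-rank solution, and is infinite if there is none. The \emph{dense detection order} $\ode$ is defined in the same way using the single clique $[n]$.

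\subsection{Main results}\label{ss:results}
The \emph{sparsity graph} has vertex set $[n]$, two variables being adjacent if they belong to a common clique. For a nonempty set $Y\subseteq\R^n$, define
\[
 \kappa(Y):=\max_{\x,\x'\in Y}\ \#\{\text{connected components of }\supp(\x-\x')\},
\]
where the support is viewed as an induced subgraph of the sparsity graph. We abbreviate $\kappa:=\kappa(X)$. Our first result, proved in \S\ref{s:proof1} and \S\ref{ss:sharp}, is that this number controls the advantage of the sparse test.

\begin{theorem}\label{thm:orders}
Assume \eqref{e:rip}, $d_1=\dots=d_m=d$ and $\osp<\infty$. Then
\begin{equation}\label{e:main}
 \kappa+d\ \le\ \ode\ \le\
 \begin{cases}
  \osp&\text{if }\kappa\le1,\\
  \kappa\,(\osp-d)+d+1&\text{if }\kappa\ge2.
 \end{cases}
\end{equation}
For $d=1$ the upper bound is optimal: it is attained by an unconstrained POP for every clique cover satisfying \eqref{e:rip}, every value $\osp\ge2$, and every value of $\kappa$ that the cover allows.
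\end{theorem}

The bounds involve neither the number of variables nor the number or size of the cliques, and they need no compactness or genericity assumption. They also connect two phenomena that were observed separately in \cite{FF}: early detection, and the nonuniqueness of sparse representing measures.

\begin{corollary}\label{cor:unique}
Under the assumptions of Theorem~\ref{thm:orders}, $\osp<\ode$ whenever $\kappa>\osp-d$. Conversely, suppose that $\osp<\ode$. Then \eqref{e:pop} has at least
\[
 \max\big\{4,\ 2^{(\ode-d-1)/(\osp-d)}\big\}
\]
minimizers. Moreover, if a maximal-rank solution of \eqref{e:mom} satisfies \eqref{e:flat}, its entries of degree at most $2t$ have more than one representing measure.
\end{corollary}

\begin{proof}
The first claim follows from the lower bound in \eqref{e:main}. If $\osp<\ode$, then \eqref{e:main} forces $\kappa\ge2$, $\osp>d$ and $\kappa\ge(\ode-d-1)/(\osp-d)$. By Lemma~\ref{lem:structure} and property \ref{J3} below, $X$ contains the $2^\kappa$ points $\x+\sum_{j\in J}\vec v_j$, $J\subseteq[\kappa]$, where no clique meets the supports of two of the nonzero vectors $\vec v_j$. The signed measure $\delta_\x-\delta_{\x+\vec v_1}-\delta_{\x+\vec v_2}+\delta_{\x+\vec v_1+\vec v_2}$ has zero marginal on each clique. A small multiple of it can be added to the representing measure in Lemma~\ref{lem:structure}, which gives positive weight to every point of $X$.
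\end{proof}

\begin{remark}
Once the clique atoms have been extracted, $\kappa$ is cheap to compute. By \eqref{e:rip}, the number of components of $\supp(\x-\x')$ equals $\#\{i:\x_{\Delta_i}\ne\x'_{\Delta_i}\}-\#\{i:\x_{S_i}\ne\x'_{S_i}\}$. This can be maximized by dynamic programming over pairs of clique atoms, without listing $X$.
\end{remark}

Our second result describes what the ranks in \eqref{e:flat} alone imply about $\ode$. Consider the chain $\Delta_i=\{i,i+1\}$, $i\in[n-1]$. Let $\mathcal P_n(s,r)$ be the class of POPs on this chain that have $d=1$ and, at some order, a maximal-rank solution satisfying \eqref{e:flat} with
\[
 \rank\M^t_{\Delta_i}(\y)=r\quad(i\ge1),\qquad \rank\M^t_{S_i}(\y)=s\quad(i\ge2).
\]
For $n\ge4$ this requires $s\le r\le s^2$. Let $\Omega_n(s,r)$ and $N_n(s,r)$ be the smallest values of $\ode$ and of $|X|$ over $\mathcal P_n(s,r)$. In \S\ref{s:proof2} we prove the following.

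\begin{theorem}\label{thm:ranks}
Fix $s\ge2$ and $s\le r\le s^2$, and put $\rho:=\lceil\frac34(s-1)^2\rceil$. Define $\gamma$ by the first applicable line of
\begin{equation}\label{e:gamma}
 \gamma:=\begin{cases}
 0&\text{if } r\le\max\{\rho+2,\ \frac12s(s+1)\},\\
 1&\text{if } r\ge\rho+s,\\
 1/3&\text{if } r=\rho+3\text{ and $s$ is odd},\\
 1/2&\text{otherwise.}
 \end{cases}
\end{equation}
Then $\Omega_n(s,r)=\Theta(n^\gamma)$ as $n\to\infty$. Moreover, $\log N_n(s,r)=\Theta(n^\gamma)$ if $\gamma>0$, while $N_n(s,r)$ is bounded by a polynomial in $n$ if $\gamma=0$. The upper bounds are achieved by unconstrained POPs with $\osp=2s-1$, and all constants depend only on $s$.
\end{theorem}

For instance, suppose that all overlaps have rank $7$. Cliques of rank $29$ are compatible with a bounded dense detection order. Rank $30$ forces it to grow at least like $n^{1/3}$, ranks $31$ to $33$ at least like $n^{1/2}$, and ranks $34$ to $49$ linearly. None of these rates can be improved.

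Finally, \eqref{e:main} has no converse that is independent of $n$, even if the sparse relaxation is exact at its first order. We prove this in \S\ref{ss:reverse}.

\begin{proposition}\label{prop:reverse}
For all $j,\ell\ge2$ there is an unconstrained quartic POP in $n=j\ell+1$ variables, whose cliques have size at most three and satisfy \eqref{e:rip}, such that $f_2^*=f^*$, $\ode=j+2$ and $\osp\ge(\ell+1)^j$.
\end{proposition}

\subsection{Relation to previous work}\label{ss:previous}
The only comparisons of $\osp$ with $\ode$ that we know of are those in \cite[\S5.2.4]{FF}, where two examples exhibit a gap of at least one order in either direction. The example favouring the sparse test has $\kappa=2$, the smallest value that Theorem~\ref{thm:orders} permits. The earlier criterion of Nie, Qu, Tang and Zhang \cite[Theorem~3.5]{Nie2024} requires a connected cover and equal ranks in \eqref{e:flat}. If a maximal-rank solution meets it, distinct minimizers differ on every clique and every nonempty overlap, so $\kappa\le1$. Under our assumptions, then, that criterion never succeeds before the dense test, and the unequal ranks allowed in \cite{FF} are essential for early detection. Maximal-rank solutions of sparse relaxations are also studied by Sun \cite{Sun2026}, whose subject is the extension of local atoms to minimizers.

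The link between flat truncation and the interpolation degree of $X$ is due to Baldi and Mourrain \cite{Baldi2025}, building on \cite{LLR2008}. It is used in \cite{FF}, and our lower bounds on detection orders rest on it too. The sufficient conditions in \cite{Baldi2025} also require an order high enough to certify the polynomials that vanish on $X$. Bounding this order is the main task in the proof of Theorem~\ref{thm:orders}. We do so by conditioning a functional on the value of a clique. Conditioning is a standard device in $0/1$ optimization, and Proposition~\ref{prop:decomp} is similar in spirit to the decomposition theorem of Karlin, Mathieu and Nguyen \cite{KMN2011}. The recursion in Lemma~\ref{lem:interp} is modelled on the usual proof of the Sauer--Shelah lemma.

The number of minimizers guaranteed by \cite[Theorem~1.1]{FF} is the largest clique rank. For chains with constant ranks and $\gamma>0$, Theorem~\ref{thm:ranks} raises this to $\exp(cn^\gamma)$, with the best exponent $\gamma$. Its proof is an extremal problem for layered graphs. The constant $\frac34$ is familiar from the density Tur\'an problem \cite{Nagy2011,CsikvariNagy2012}, where it is the limiting edge density that forces a long layered graph to contain a spanning path. The `sweeps' in \S\ref{ss:upper} are discrete versions of the extremal configurations for that problem. In our setting every edge lies on a spanning path, and the issue is how few such paths there can be. If all layers are joined in the same way, this is a question about the least spectral radius of a $0/1$ matrix \cite{Brualdi1987}, and the growth is polynomial or exponential. Fractional exponents like those in \eqref{e:gamma} are known to occur for max-plus automata \cite{CDZ2014}, but we do not use that theory.

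\section{Preliminaries}
We first collect some facts about clique trees, positive functionals and flat solutions.

\subsection{Clique trees and joins}
The edges $\{i,\pi(i)\}$ form a tree on $[m]$ with root $1$. The edge $\{i,\pi(i)\}$ carries the overlap $S_i=\Delta_i\cap\Delta_{\pi(i)}$. By \eqref{e:rip}, the cliques containing a given variable form a subtree. Hence a variable that occurs on both sides of an edge belongs to the overlap of that edge.

A \emph{join} is a nonempty finite set of the form $Y=\{\x:\x_{\Delta_i}\in Z_i\ \forall i\in[m]\}$. Joins have the following properties.
\begin{enumerate}[label={\rm(J\arabic*)}]
\item\label{J1} If $\x,\x'\in Y$ agree on the overlap of an edge, then $Y$ contains the point that equals $\x$ on the cliques on one side of the edge and $\x'$ on the others.
\item\label{J2} If the finite nonempty sets $Z_i$ and $Z_{\pi(i)}$ have the same projection onto $S_i$ for every $i\ge2$, then $Y$ is nonempty and $Y_{\Delta_i}=Z_i$ for all $i$. Indeed, any element of $Z_i$ can be extended along the tree one clique at a time.
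\item\label{J3} Let $\x,\x'\in Y$, and let $\vec v_1,\dots,\vec v_k\in\R^n$ be the parts of $\x'-\x$ supported on the components of its support. Each clique meets at most one component, so $\x+\sum_{j\in J}\vec v_j\in Y$ for every $J\subseteq[k]$.
\end{enumerate}

The \emph{interpolation degree} $\iota(Z)$ of a finite set $Z$ is the least $k$ such that every function on $Z$ is the restriction of a polynomial of degree at most $k$. An \emph{interpolator} of $\vec a\in Z$ is a polynomial that equals $1$ at $\vec a$ and $0$ on the rest of $Z$.

\subsection{Positive functionals}
A linear functional $L$ on $\R[\x]_{2k}$ is \emph{positive of order $k$} if $L(p^2)\ge0$ for all $p\in\R[\x]_k$. Its null space is $\Nul(L):=\{p\in\R[\x]_k:L(p^2)=0\}$. We use two standard facts (see, e.g., \cite{LLR2008}). If $p\in\Nul(L)$, then
\begin{align}
 L(pq)&=0&&\text{whenever }\deg q\le k,\label{e:P1}\\
 pq&\in\Nul(L)&&\text{whenever }\deg p+\deg q\le k-1.\label{e:P2}
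\end{align}
The first follows from the Cauchy--Schwarz inequality. The second follows from the first, one variable at a time, because $L((x_vp)^2)=L(p\cdot x_v^2p)$.

\subsection{Flat maximal-rank solutions}
We need the following statement from \cite{FF}. It combines Theorem~1.1, Corollary~1.2, Remark~1.3 and the proof of Proposition~4.1 of that paper.

\begin{theorem}[Fantuzzi--Fuentes]\label{thm:FF}
Assume \eqref{e:rip}, and let an optimal solution $\y$ of \eqref{e:mom} satisfy \eqref{e:flat}. Then $f_\omega^*=f^*$, and the entries of $\y$ of degree at most $2t$ are the moments of a measure whose support is a join contained in $X$.
\end{theorem}

For maximal-rank solutions one can say more. Given $t$, let $I_i$ be the space of polynomials in $\R[\x_{\Delta_i}]_t$ that vanish on $X_{\Delta_i}$.

\begin{lemma}\label{lem:structure}
Let a maximal-rank solution $\y$ satisfy \eqref{e:flat}. Then the measure in Theorem~\ref{thm:FF} has support $X$, so $X$ is a join. For each $i\in[m]$,
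\begin{enumerate}[label={\rm(\alph*)}]
\item $|X_{\Delta_i}|=\rank\M^t_{\Delta_i}(\y)$ and $\iota(X_{\Delta_i})\le t-d$;
\item $|X_{S_i}|=\rank\M^t_{S_i}(\y)$ and $\iota(X_{S_i})\le t-1$;
\item $L_{\y'}(p^2)=0$ for every $p\in I_i$ and every optimal solution $\y'$ of the same order.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'\subseteq X$ be the support of the measure. For $k\le t$, the rank of $\M^k_S(\y)$ is the dimension of the space of functions on $X'_S$ induced by $\R[\x_S]_k$. If these spaces coincide for two consecutive degrees, they are closed under multiplication by the variables, so they contain all functions on $X'_S$. This gives (a) and (b) with $X'$ in place of $X$.

If $\y'$ is optimal, so is $\frac12(\y+\y')$. The kernels of its moment matrices are the intersections of those for $\y$ and $\y'$. Maximality then gives $\ker\M^\omega_{\Delta_i}(\y)\subseteq\ker\M^\omega_{\Delta_i}(\y')$, and (c) follows with $X'$ in place of $X$.

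Finally, let $\x^*\in X$ and take for $\y'$ the moments of $\delta_{\x^*}$. Let $e_{\vec a}$ be interpolators of degree at most $t-1$ for the points $\vec a\in X'_{\Delta_i}$. The polynomials $1-\sum_{\vec a}e_{\vec a}$ and $(x_v-a_v)e_{\vec a}$, $v\in\Delta_i$, must vanish at $\x^*$. Hence $\x^*_{\Delta_i}\in X'_{\Delta_i}$ for all $i$, and $\x^*\in X'$ because $X'$ is a join.
\end{proof}

Applied to the single clique $[n]$, the lemma gives the bound of \cite{Baldi2025},
\begin{equation}\label{e:BM}
 \ode\ge\iota(X)+d.
\end{equation}
In the other direction, every join is the minimizer set of a POP with finite $\osp$.

\begin{lemma}\label{lem:realize}
Let $Y$ be a join with $\iota(Y_{\Delta_i})\le\omega-1$ and $\iota(Y_{S_i})\le\omega-1$ for all $i$. There is an unconstrained POP with the given cliques such that $X=Y$ and $\osp=\omega_0=\omega$.
\end{lemma}

\begin{proof}
Let $f_i$ be the sum of the squares of a basis for the space $J_i$ of polynomials in $\R[\x_{\Delta_i}]_\omega$ that vanish on $Y_{\Delta_i}$. As in the previous proof, the zero set of $J_i$ is $Y_{\Delta_i}$, so $X=Y$. Also $\deg f=2\omega$, because $J_i$ contains $x_v^\omega$ minus a polynomial of lower degree. We have $f_\omega^*=0$, and $J_i\subseteq\ker\M^\omega_{\Delta_i}(\y)$ for every optimal $\y$. Equality holds for the moments of the uniform probability measure on $Y$. These therefore form a maximal-rank solution, and they satisfy \eqref{e:flat} with $t=\omega$.
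\end{proof}

\section{Proof of Theorem~\ref{thm:orders}}\label{s:proof1}
We first show that fixing the value of one suitable clique reduces $\kappa$ (\S\ref{ss:reduce}). We then carry out the same reduction for functionals, which shows that optimal solutions of the dense relaxation come from measures on $X$ (\S\ref{ss:decomp}). The bounds \eqref{e:main} follow in \S\ref{ss:conclude}. Their optimality is proved in \S\ref{ss:sharp}.

\subsection{Fixing one clique}\label{ss:reduce}

\begin{lemma}\label{lem:reduce}
Let $Y$ be a join with $|Y|\ge2$. There are $c\in[m]$ and $\vec b\in Y_{\Delta_c}$ such that the join $Y^{\vec b}:=\{\x\in Y:\x_{\Delta_c}=\vec b\}$ satisfies $\kappa(Y^{\vec b})\le\kappa(Y)-1$.
\end{lemma}

\begin{proof}
If all the projections $Y_{\Delta_i}\to Y_{S_i}$ were injective, induction on $i$ would give $|Y|=1$. Let $c$ be the largest index for which injectivity fails, and let $\vec b\ne\vec b'$ be points of $Y_{\Delta_c}$ that agree on $S_c$. Let $T$ consist of $c$ and its descendants in the tree. Descendants have larger indices, so all points of $Y^{\vec b}$ agree on the cliques in $T$.

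Choose $\x,\x'\in Y^{\vec b}$ such that $\supp(\x-\x')$ has $\kappa(Y^{\vec b})$ components, and choose $\x''\in Y$ with $\x''_{\Delta_c}=\vec b'$. By \ref{J1}, there is $\vec z\in Y$ that equals $\x''$ on the cliques in $T$ and $\x'$ on the others (if $c=1$, take $\vec z=\x''$). Then $\supp(\x-\vec z)$ is the union of two sets. One is $\supp(\x-\x')$, which meets no clique in $T$. The other is $\supp(\x'-\vec z)$, which is nonempty and meets no clique outside $T$. The union therefore has at least $\kappa(Y^{\vec b})+1$ components.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $Y$ be a join with $\iota(Y_{\Delta_i})\le h$ for all $i$, and let $R:=\sum_i|Y_{\Delta_i}|$. Then
\[
 \kappa(Y)\le\iota(Y)\le h\,\kappa(Y)\qquad\text{and}\qquad 2^{\kappa(Y)}\le|Y|\le R^{\kappa(Y)}.
\]
\end{lemma}

\begin{proof}
Put $k=\kappa(Y)$. Property \ref{J3} gives $2^k$ distinct points of $Y$. The alternating sum $\sum_{J\subseteq[k]}(-1)^{|J|}p(\x+\sum_{j\in J}\vec v_j)$ is a finite difference of order $k$, so it vanishes if $\deg p<k$. This proves both lower bounds.

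For the upper bounds we use induction on $|Y|$, the case $|Y|=1$ being trivial. Take $c$ and $\vec b$ from Lemma~\ref{lem:reduce}. Both $Y^{\vec b}$ and $Y\setminus Y^{\vec b}$ are smaller joins, and each has at most $R-1$ clique projections in total. A function on $Y$ can be matched on $Y\setminus Y^{\vec b}$ by a polynomial of degree at most $hk$. The error on $Y^{\vec b}$ can then be corrected by a polynomial of degree at most $h(k-1)$ multiplied by an interpolator of $\vec b\in Y_{\Delta_c}$. Thus $\iota(Y)\le hk$. Similarly, $|Y|\le(R-1)^k+(R-1)^{k-1}\le R^k$.
\end{proof}

\subsection{Dense functionals with the sparse kernels}\label{ss:decomp}
For the rest of this section, fix a maximal-rank solution of order $\osp$ and a value of $t$ for which \eqref{e:flat} holds. Set $h:=t-d$. By Lemma~\ref{lem:structure}, each $\vec a\in X_{\Delta_i}$ has an interpolator $e_{i,\vec a}\in\R[\x_{\Delta_i}]_h$. Since $h+1\le t$,
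\begin{equation}\label{e:localeig}
 (x_v-a_v)\,e_{i,\vec a}\in I_i\qquad\forall v\in\Delta_i.
\end{equation}

We call $L$ \emph{admissible of order} $k\ge t$ if it is positive of order $k$ and $I_i\subseteq\Nul(L)$ for all $i$. For such $L$, \eqref{e:P1} and \eqref{e:localeig} give $(a_v-a'_v)L(e_{i,\vec a}e_{i,\vec a'})=0$, so $L(e_{i,\vec a}e_{i,\vec a'})=0$ when $\vec a\ne\vec a'$. Moreover, $p-\sum_{\vec a}p(\vec a)e_{i,\vec a}\in I_i$ for $p\in\R[\x_{\Delta_i}]_t$. Therefore
\begin{equation}\label{e:localmeasure}
 L(p^2)=\sum_{\vec a\in X_{\Delta_i}}L(e_{i,\vec a}^2)\,p(\vec a)^2\qquad\forall p\in\R[\x_{\Delta_i}]_t.
\end{equation}
Suppose $L(1)>0$. Then the sets $Z_i(L):=\{\vec a\in X_{\Delta_i}:L(e_{i,\vec a}^2)>0\}$ are nonempty. Apply \eqref{e:localmeasure} to the interpolators of $X_{S_i}$, once in the clique $\Delta_i$ and once in $\Delta_{\pi(i)}$. This shows that $Z_i(L)$ and $Z_{\pi(i)}(L)$ have the same projection onto $S_i$. By \ref{J2}, the sets $Z_i(L)$ are exactly the clique projections of a join $Y(L)\subseteq X$.

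Define
\[
 k_1:=t,\qquad k_j:=jh+d+1=t+1+(j-1)h\quad(j\ge2).
\]

\begin{lemma}\label{lem:eigen}
Let $j\ge1$, and let $L$ be admissible of order $k\ge k_j$ with $L(1)>0$ and $\kappa(Y(L))\le j$. Then there are $\bar\x\in X$ and $q\in\R[\x]_{k-1}$ such that
\begin{equation}\label{e:eigen}
 L(q^2)>0\qquad\text{and}\qquad (x_v-\bar x_v)\,q\in\Nul(L)\quad\forall v\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y(L)$. We use induction on $j$.

\emph{Case $\kappa(Y)\le1$.} There are $c$ and $\vec b\in Z_c(L)$ for which $Y^{\vec b}$ is a single point $\bar\x$. This is trivial if $|Y|=1$, and follows from Lemma~\ref{lem:reduce} otherwise. Take $q=e_{c,\vec b}$, so that $L(q^2)>0$, and let
\[
 U:=\{v\in[n]:(x_v-\bar x_v)q\in\Nul(L)\}.
\]
By \eqref{e:localeig}, $\Delta_c\subseteq U$. We show that every clique lies in $U$ by moving through the tree away from $c$.

Let $i\ne c$, and suppose that $U$ contains the overlap $S$ of the first edge on the path from $i$ to $c$. If $\x\in Y$ agrees with $\bar\x$ on $S$, then \ref{J1} yields a point of $Y^{\vec b}$ that equals $\x$ on $\Delta_i$. Hence $\bar\x_{\Delta_i}$ is the only point of $Z_i(L)$ with projection $\bar\x_S$. Let $e\in\R[\x_S]_{t-1}$ be an interpolator of $\bar\x_S\in X_S$. Fix $w\in\Delta_i$ and put $u=x_w-\bar x_w$. Then $eu$ vanishes on $Z_i(L)$, so $eu\in\Nul(L)$ by \eqref{e:localmeasure}.

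Each $p\in\{q,e\}$ has degree at most $t-1$, depends only on variables in $U$, and equals $1$ at $\bar\x$. Thus $p-1=\sum_{v\in U}(x_v-\bar x_v)p_v$ with $\deg(p_vu^2)\le t\le k$, and \eqref{e:P1} gives $L(q\,p\,u^2)=L(qu^2)$. Using both choices of $p$, and then \eqref{e:P1} again, we find
\[
 L(q^2u^2)=L(qu^2)=L(qu\cdot eu)=0.
\]
Hence $w\in U$, which completes this case.

\emph{Case $\kappa(Y)\ge2$.} Now $j\ge2$ and $k\ge t+h+1$. Take $c$ and $\vec b$ from Lemma~\ref{lem:reduce}, put $e=e_{c,\vec b}$, and define $L'(p):=L(e^2p)$. This functional is positive of order $k-h\ge k_{j-1}$, and $L'(1)>0$. By \eqref{e:P2}, every $p\in\Nul(L)$ of degree at most $t$ lies in $\Nul(L')$. Hence $L'$ is admissible and $Z_i(L')\subseteq Z_i(L)$ for all $i$. In addition, $L'((x_v-b_v)^2)=0$ for $v\in\Delta_c$ by \eqref{e:localeig}, so $Z_c(L')=\{\vec b\}$ by \eqref{e:localmeasure}. It follows that $Y(L')\subseteq Y^{\vec b}$ and $\kappa(Y(L'))\le j-1$. The induction hypothesis provides $\bar\x$ and $q'$ for $L'$. Then $\bar\x$ and $q=eq'$ satisfy \eqref{e:eigen}.
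\end{proof}

\begin{proposition}\label{prop:decomp}
Let $j=\max\{\kappa,1\}$, and let $L$ be admissible of order $k\ge k_j$. There is a nonnegative measure $\mu$ on $X$ such that $L(p)=\int p\,d\mu$ whenever $\deg p\le2\max\{t,k-1\}$.
\end{proposition}

\begin{proof}
Consider the nonnegative measures $\mu$ on the finite set $X$ for which the functional $L'(p):=L(p)-\int p\,d\mu$ is positive of order $k$. They form a nonempty compact set, because their mass is at most $L(1)$. Choose one of largest mass. The corresponding $L'$ is admissible, since the polynomials in $I_i$ vanish on $X$.

Suppose $L'(1)>0$, and apply Lemma~\ref{lem:eigen} to $L'$. By \eqref{e:P1} and \eqref{e:eigen}, $L'(pq)=p(\bar\x)L'(q)$ for all $p\in\R[\x]_k$. The choice $p=q$ shows that $L'(q)\ne0$. The Cauchy--Schwarz inequality now gives
\[
 L'(p^2)\ge\lambda\,p(\bar\x)^2\quad\forall p\in\R[\x]_k,\qquad\text{where }\lambda:=\frac{L'(q)^2}{L'(q^2)}>0.
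\]
So $\mu+\lambda\delta_{\bar\x}$ is a competitor of larger mass, a contradiction. Hence $L'(1)=0$, and $\R[\x]_{k-1}\subseteq\Nul(L')$ by \eqref{e:P2}. By \eqref{e:P1}, this proves the claim if $k>t$.

If $k=t$, it remains to show that $\Nul(L')$ contains the monomials of degree $t$. It contains each $x_v^t$, which differs from an element of some $I_i$ by a polynomial of lower degree. Suppose that the maximum of $L'(\x^{2\alpha})$ over $|\alpha|=t$ is positive, and choose a maximizer $\alpha$ of largest Euclidean norm. It has two nonzero entries $\alpha_v$ and $\alpha_w$. Let $\alpha^\pm$ be obtained by adding $\pm1$ to $\alpha_v$ and $\mp1$ to $\alpha_w$. Then $L'(\x^{2\alpha})^2\le L'(\x^{2\alpha^+})L'(\x^{2\alpha^-})$, so both $\alpha^\pm$ are maximizers. One of them has larger norm than $\alpha$, a contradiction.
\end{proof}

\subsection{The dense detection order}\label{ss:conclude}
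Let $k$ be the right-hand side of \eqref{e:main}. If $\kappa\ge2$, then $k\ge\osp+1$. In all cases $k\ge\osp$ and $k\ge k_j$, where $j=\max\{\kappa,1\}$.

A feasible vector for the dense relaxation of order $k$ restricts to a feasible vector of equal cost for the sparse relaxation of order $\osp$, whose value is $f^*$. The dense value is therefore $f^*$, and it is attained by the moments of the Dirac measure at any minimizer. If $\vec z$ is any dense optimal solution, its restriction is optimal, so $L_{\vec z}$ is admissible by Lemma~\ref{lem:structure}(c).

Put $t'=t$ if $\kappa\le1$ and $t'=k-1$ otherwise. By Proposition~\ref{prop:decomp}, the entries of $\vec z$ of degree at most $2t'$ are the moments of a measure $\mu$ on $X$. We have $t'\ge\omega_0$, and $t'-d\ge\kappa h\ge\iota(X)$ by Lemma~\ref{lem:interp}. The dense moment matrices of orders $t'-d$ and $t'$ thus both have rank $|\supp\mu|$. So every optimal $\vec z$ is flat, and $\ode\le k$.

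The lower bound in \eqref{e:main} follows from \eqref{e:BM} and Lemma~\ref{lem:interp}.\qed

\begin{remark}\label{r:unequal}
If the $d_i$ differ, the sparse test in \cite{FF} uses the gap $d_i$ for clique $\Delta_i$, while the dense test uses $\max_id_i$. The same proof, with $h=t-\min_id_i$ and $t'=k-1$, then gives $\ode\le\max\{\kappa,1\}(\osp-\min_id_i)+\max_id_i+1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:ranks}}\label{s:proof2}
By Theorem~\ref{thm:orders} and Lemma~\ref{lem:interp}, the task is to estimate the smallest $\kappa$ that is compatible with the ranks. We translate this into a problem about graphs, prove two structural lemmas, and then establish matching lower and upper bounds.

\subsection{Layered graphs}
A \emph{layered graph} of width $u$ and length $W$ has layers $V_1,\dots,V_{W+1}$ of $u$ vertices each. Its $i$th \emph{step} is a set of directed edges in $V_i\times V_{i+1}$, and the other pairs in $V_i\times V_{i+1}$ are \emph{missing}. The graph has \emph{no dead ends} if the edges of every step cover both of its layers. Let $\beta(G)$ be the largest $k$ for which a layered graph $G$ has vertices $v_0,\dots,v_k$ with at least two paths from $v_{j-1}$ to $v_j$ for each $j\in[k]$. Passing to a subgraph cannot increase $\beta$.

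Given a POP in $\mathcal P_n(s,r)$, let $G_X$ have the layers $X_{\{2\}},\dots,X_{\{n-1\}}$ and the steps $X_{\Delta_2},\dots,X_{\Delta_{n-2}}$. By Lemma~\ref{lem:structure}, it has width $s$, length $n-3$, no dead ends, and $r$ edges in each step. Since $X$ is a join, every path in $G_X$ extends to a point of $X$. In particular, for $v_0,\dots,v_k$ as above, there are two minimizers that pass through all the $v_j$ and differ between each consecutive pair. Therefore
\begin{equation}\label{e:kb}
 \kappa\ge\beta(G_X).
\end{equation}
We write $Q(u):=\lfloor\frac14(u+1)^2\rfloor$ and record the identities
\begin{equation}\label{e:Q}
 s^2-Q(s)=\rho+s-1,\qquad s^2-(2s-3)-Q(s-2)=\rho+2.
\end{equation}

\subsection{Two structural lemmas}
By a \emph{run} we mean a set of consecutive steps. A path along a run is an \emph{out-track} if all its vertices but the last have out-degree one. It is an \emph{in-track} if all its vertices but the first have in-degree one.

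\begin{lemma}\label{lem:tracks}
Let $G$ have width $s$ and no dead ends. One can mark at most $s(\beta(G)+1)$ steps so that every run of unmarked steps has an out-track. The same holds for in-tracks.
\end{lemma}

\begin{proof}
Choose a base vertex in the first layer. Move through the layers and count the paths from the base to the current layer. The count never decreases, as there are no dead ends. Mark a step whenever the count increases. When the count exceeds $s$, two of the paths end at the same vertex; make this vertex the new base.

The base changes at most $\beta(G)$ times, and at most $s$ steps are marked for each base. In an unmarked step, every vertex reachable from the base has out-degree one. So a path from the base through an unmarked run gives an out-track. For in-tracks, reverse the edges.
\end{proof}

The next lemma allows dead ends.

\begin{lemma}\label{lem:dense}
Let $H$ have width $u\ge2$ and length $W$, with at most $z$ pairs missing in each step. Put $\beta=\beta(H)$.
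\begin{enumerate}[label={\rm(\alph*)}]
\item If $z\le Q(u)-2$, then $W\le4(\beta+1)$.
\item If $z\le Q(u)-1$ and $u\ge4$ is even, then $W\le8(\beta+1)$.
\item If $z\le Q(u)-1$ and $u\ge5$ is odd, then $W\le5(\beta+1)^2$. Moreover, at most $4(\beta+1)$ steps have a vertex of out-degree one.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $W>4$. Let $a$ and $b$ be the numbers $\lfloor\frac{u+1}2\rfloor$ and $\lceil\frac{u+1}2\rceil$, in either order. Then $a+b=u+1$ and $ab=Q(u)>z$.

A vertex of out-degree less than $a$ is in at least $b$ missing pairs of its outgoing step, so a layer has at most $a-1$ such vertices. Likewise, it has at most $b-1$ vertices of in-degree less than $b$. Since $(a-1)+(b-1)<u$, each layer $V_i$ with $2\le i\le W$ has a vertex $w_i$ of out-degree at least $a$ and in-degree at least $b$. Furthermore, any $a$ vertices in a layer other than the last have at least $a$ out-neighbours in total, since otherwise $ab$ pairs would be missing. Likewise, any $b$ vertices in a layer other than the first have at least $b$ in-neighbours.

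Divide $\{2,\dots,W\}$ greedily into intervals. The interval that starts at $k$ ends just before the first $k'$ for which there are two paths from $w_k$ to $w_{k'}$, or at $W$ if there is no such $k'$. There are at most $\beta+1$ intervals. For each interval $[k,l]$, there is at most one path from $w_k$ to $w_l$.

Fix an interval $[k,l]$. For $k<i<l$, let $F_i\subseteq V_i$ consist of the vertices reachable from $w_k$, and let $B_i\subseteq V_i$ consist of those from which $w_l$ is reachable. The observations above give $|F_i|\ge a$ and $|B_i|\ge b$. Since $a+b=u+1$ and there is at most one path, these are equalities and $F_i\cap B_i$ is a single vertex $p_i$.

Call step $i$ \emph{rigid} if $k<i<l-1$ for one of the intervals. All but at most $3(\beta+1)+1\le4(\beta+1)$ steps are rigid. In a rigid step, the only edge from $F_i$ to $B_{i+1}$ is $(p_i,p_{i+1})$, so at least $ab-1$ pairs are missing. In case (a) there can be no rigid steps, which proves (a).

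In the other cases, the missing pairs of a rigid step are exactly those in $F_i\times B_{i+1}$ other than $(p_i,p_{i+1})$. As $a\ge2$, the smallest out-degree in this step equals $a-1$. If $u$ is even, the two possible values of $a$ are different. No step can then be rigid for both, which proves (b).

In case (c) we have $a=b\ge3$, so rigid steps have no vertex of out-degree one. Each vertex of $B_i\setminus\{p_i\}$ is joined to each vertex of $B_{i+1}\setminus\{p_{i+1}\}$, and these sets have at least two elements. So $2j$ rigid steps in one interval force $\beta\ge j$, and each interval has at most $2\beta+1$ rigid steps. Thus $W\le(\beta+1)(2\beta+5)\le5(\beta+1)^2$.
\end{proof}

\subsection{Lower bounds}
Let $G=G_X$ and $\beta=\beta(G)$. We show that
\begin{equation}\label{e:lower}
 n=O\big((\beta+1)^{1/\gamma}\big)\qquad\text{if }\gamma>0.
\end{equation}
Since $\ode\ge\kappa+1$ and $|X|\ge2^\kappa$, this and \eqref{e:kb} give the lower bounds in Theorem~\ref{thm:ranks}.

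\emph{The case $\gamma=1$.} By \eqref{e:Q}, each step misses $s^2-r\le Q(s)-1$ pairs. If $s\in\{2,3\}$, the condition $r>\frac12s(s+1)$ gives $s^2-r\le Q(s)-2$, and Lemma~\ref{lem:dense}(a) applies. If $s\ge4$ is even, Lemma~\ref{lem:dense}(b) applies. If $s\ge5$ is odd, at most $4(\beta+1)$ steps have a vertex of out-degree one by Lemma~\ref{lem:dense}(c). On the other hand, at most $s(\beta+1)$ steps lack such a vertex by Lemma~\ref{lem:tracks}. In every case $n-3\le(s+4)(\beta+1)$.

\emph{The cases $\gamma=\frac12$ and $\gamma=\frac13$.} Here $\rho+3\le r\le\rho+s-1$ and $r>\frac12s(s+1)$. These inequalities force $s\ge5$, and $s\ge6$ if $r=\rho+3$. Apply Lemma~\ref{lem:tracks} in both directions, and let $W$ be the length of a longest run that is unmarked in both. Then
\begin{equation}\label{e:run}
 n-3\le\big(2s(\beta+1)+1\big)(W+1).
\end{equation}
If $W=0$ we are done. Otherwise the run has an out-track and an in-track.

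If the two tracks are disjoint, each step has $2s-3$ missing pairs that start on the out-track or end on the in-track. In this case we delete both tracks. If they share a vertex, the degree conditions force them to coincide along the whole run, and each step has $2s-2$ missing pairs that involve the common track. In this case we delete it, together with one more vertex from each layer. Either way we obtain a subgraph $H$ of width $s-2$ and length $W$. By \eqref{e:Q}, each of its steps misses at most
\[
 s^2-r-(2s-3)=Q(s-2)-(r-\rho-2)
\]
pairs. If $r\ge\rho+4$, Lemma~\ref{lem:dense}(a) gives $W\le4(\beta+1)$. If $r=\rho+3$ and $s$ is even, part (b) gives $W\le8(\beta+1)$. If $r=\rho+3$ and $s$ is odd, part (c) gives $W\le5(\beta+1)^2$. Substituting into \eqref{e:run} proves \eqref{e:lower}.

\subsection{Upper bounds}\label{ss:upper}
We construct graphs with $n$ layers equal to $[s]$, no dead ends, and $r$ edges per step, whose set $Y\subseteq[s]^n$ of spanning paths satisfies
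\begin{equation}\label{e:goal}
 \kappa(Y)=O(1)\quad\text{if }\gamma=0,\qquad \log|Y|=O(n^\gamma)\quad\text{if }\gamma>0.
\end{equation}
This suffices. Indeed, $Y$ is a join whose clique and overlap projections have interpolation degree at most $2s-2$. Lemmas~\ref{lem:realize} and~\ref{lem:structure} then give an unconstrained POP in $\mathcal P_n(s,r)$ with $X=Y$ and $\osp=2s-1$. By Lemma~\ref{lem:interp}, $\kappa=O(n^\gamma)$ in all cases, and $|X|\le(rn)^{O(1)}$ if $\gamma=0$. Finally, $\ode=O(n^\gamma)$ by Theorem~\ref{thm:orders}.

We call the elements of $[s]$ \emph{heights}. If $r\le\frac12s(s+1)$, use in every step $r$ edges $(a,b)$ with $a\le b$, including all those with $a=b$. Given two paths, choose one layer where they agree between each two consecutive intervals on which they differ. The heights in these layers increase strictly, so $\kappa(Y)\le s+1$.

From now on, $r>\frac12s(s+1)\ge2s-1$. We specify each step by a set of at most $s^2-r$ \emph{forbidden} pairs, none of which has the form $(1,b)$ or $(a,s)$. We keep the $2s-1$ edges of that form, which rules out dead ends, and add other allowed edges until there are exactly $r$. For $\gamma=1$ nothing needs to be forbidden, as $|Y|\le s^n$. For the other cases, define
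\begin{align*}
 D_j&:=\{(a,b):a>j,\ b\le j\}&&(1\le j\le s-1),\\
 C_j&:=\{(a,b):a>j,\ b\le j+1\}&&(1\le j\le s-2),
\end{align*}
and $D:=D_1\cup D_{s-1}$. A path above height $j$ stays above $j$ in a step that forbids $D_j$. It moves above $j+1$ in a step that forbids $C_j$. While $D$ is forbidden, a path can neither return to height $1$ nor leave height $s$. Direct counting gives
\begin{equation}\label{e:sizes}
\begin{gathered}
 |D|=2s-3\le Q(s),\qquad |C_j|=(s-j)(j+1)\le Q(s),\\
 |C_j\setminus D|=j(s-1-j)\le Q(s-2).
\end{gathered}
\end{equation}

\emph{The case $\gamma=0$.} Here $r\le\rho+2$. By \eqref{e:Q} and \eqref{e:sizes}, we may let successive steps forbid $D\cup C_1,\dots,D\cup C_{s-2}$ and repeat this cyclically. A path that is above height $1$ reaches height $s$ by the end of the next complete cycle. It therefore spends at most $2s$ layers at heights other than $1$ and $s$. Two paths that meet at height $1$ agree on all earlier layers, and two that meet at height $s$ agree on all later layers. Consecutive intervals of disagreement are thus separated by a layer at an intermediate height, and $\kappa(Y)\le2s+1$.

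\emph{The case $\gamma=\frac12$.} A \emph{phase} is a run in which every step forbids at least $D$. A \emph{sweep} is a run of $s-2$ steps that forbid $C_1,\dots,C_{s-2}$, in this order. It takes every height above $1$ to $s$. We let phases and sweeps alternate, stopping at layer $n$. Then
\begin{equation}\label{e:onephase}
 \text{each path is constant in all phases except at most one.}
\end{equation}
Indeed, the first phase in which the path is not constantly $1$ ends above height $1$, and the path is constantly $s$ in all later phases.

Since $s^2-r\ge Q(s)$ by \eqref{e:Q}, we may use sweeps together with phases of $\ell$ steps that forbid $D$. By \eqref{e:onephase}, a path is determined by its exceptional phase and by its heights in $O(\ell+n/\ell)$ layers. Taking $\ell=\lceil n^{1/2}\rceil$ gives \eqref{e:goal}.

\emph{The case $\gamma=\frac13$.} Write $s=2c-1$, where $c\ge4$. By \eqref{e:Q}, we may forbid
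\[
 s^2-r=|D|+(c-1)^2-1
\]
pairs. This is at least $Q(s)=c^2$, so sweeps are allowed. We again alternate phases and sweeps, but now give the phases an inner structure.

A \emph{stretch} is a run of $\ell$ steps that forbid $D\cup D_{c-1}\cup D_c$. This is allowed, because the forbidden pairs outside $D$ are those in $[c,s-1]\times[2,c]$ other than $(c,c)$. A \emph{partial sweep} is a run that forbids $D\cup C_j$, first for $j=c,\dots,s-2$ and then for $j=1,\dots,c-2$. This is allowed because $j(s-1-j)<(c-1)^2$ for $j\ne c-1$. Each phase consists of $\ell$ stretches separated by partial sweeps.

Group the heights into the five ordered levels
\[
 \{1\},\quad[2,c-1],\quad\{c\},\quad[c+1,s-1],\quad\{s\}.
\]
The level of a path cannot decrease within a stretch. A partial sweep takes the second and third levels to the third or higher, and it takes the fourth and fifth levels to the fifth. Within a phase, therefore, a path changes level in at most four stretches, and stays in the second or fourth level throughout at most two stretches. It is constant in all other stretches.

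Together with \eqref{e:onephase}, this shows that a path is determined by its exceptional phase, at most six exceptional stretches, and its heights in $O(\ell+n/\ell^2)$ layers. Taking $\ell=\lceil n^{1/3}\rceil$ gives \eqref{e:goal}, and Theorem~\ref{thm:ranks} is proved.\qed

\section{Examples}
It remains to prove the optimality claim in Theorem~\ref{thm:orders} and Proposition~\ref{prop:reverse}. Both use a refinement of \eqref{e:BM}, based on the familiar fact that moments of top degree can prevent flatness \cite{Nie2013}.

\begin{lemma}\label{lem:top}
If \eqref{e:pop} is unconstrained, $X$ is finite and $\iota(X)\ge\omega_0$, then $\ode\ge\iota(X)+2$.
\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{lem:structure}(a), a dense maximal-rank solution $\y$ of order $k=\iota(X)+1$ satisfies \eqref{e:flat} with $t=k$. Add to its entries of degree exactly $2k$ the corresponding moments of a standard Gaussian measure. This adds a positive definite matrix to the block of $\M^k_{[n]}(\y)$ indexed by the monomials of degree $k$. Since $\deg f<2k$, the new vector is optimal, and the kernel of its moment matrix lies in $\R[\x]_{k-1}$. By maximality, the same is true for $\y$. Hence $\rank\M^k_{[n]}(\y)>\rank\M^{k-1}_{[n]}(\y)$, a contradiction.
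\end{proof}

\subsection{The largest advantage of the sparse test}\label{ss:sharp}
Fix a cover satisfying \eqref{e:rip} and an integer $\omega\ge2$. Let $A$ be a set of variables, no two of which lie in a common clique. Every possible value of $\kappa$ is the size of such a set, as one sees by picking one variable from each component. The set
\[
 Y=\{\x:\ x_v\in[\omega]\text{ for }v\in A,\ \ x_v=0\text{ for }v\notin A\}
\]
is a join with $\kappa(Y)=|A|$. Its projections onto cliques and overlaps have at most $\omega$ points. Lemma~\ref{lem:realize} thus gives an unconstrained POP with $X=Y$ and $\osp=\omega_0=\omega$.

If $\kappa\le1$, then $\ode\ge\omega_0=\osp$. Suppose $\kappa\ge2$. Taking a finite difference of order $\omega-1$ in each variable of $A$ gives a nonzero signed measure on $Y$ that annihilates all polynomials of degree less than $\kappa(\omega-1)$. So $\iota(X)\ge\kappa(\omega-1)\ge\omega_0$, and Lemma~\ref{lem:top} gives $\ode\ge\kappa(\osp-1)+2$. In both cases the upper bound in \eqref{e:main} is attained, which completes the proof of Theorem~\ref{thm:orders}.

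\subsection{A polynomial advantage of the dense test}\label{ss:reverse}
We now prove Proposition~\ref{prop:reverse}. Let $N=j\ell$, and divide $[N]$ into $j$ groups of $\ell$ consecutive indices. Let $P$ be the set of $i$ such that $i$ and $i+1$ belong to the same group. Consider
\[
 F(\vec u)=\sum_{i=1}^N(u_i^2-u_i)^2+\sum_{i\in P}(u_{i+1}-u_iu_{i+1})^2+u_{N+1}^2+u_{N+1}^4.
\]
Its minimizers are the $(\ell+1)^j$ points that have $u_{N+1}=0$ and the form $(1,\dots,1,0,\dots,0)$ in every group.

To compute $\ode$, use the auxiliary cliques $\{i,i+1\}$, $i\in P$, and $\{N+1\}$. At order two, the polynomials that are squared in $F$ lie in the kernels of the moment matrices of every optimal solution. These matrices therefore have rank at most three for the pairs, and rank one for the singleton. The uniform measure on the minimizers attains these ranks and satisfies \eqref{e:flat} with $t=2$. For this cover the sparse detection order is thus two. Also $\kappa=j$, since within each group two minimizers differ on an interval. Theorem~\ref{thm:orders} gives $\ode\le j+2$, and Lemmas~\ref{lem:interp} and~\ref{lem:top} give equality.

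Now make the invertible linear change of variables
\[
 x_i=x_{i-1}+(\ell+1)^{k-1}u_i\quad\text{for $i$ in the $k$th group},\qquad x_{N+1}=x_N+u_{N+1},
\]
with $x_0:=0$, and set $f(\x)=F(\vec u)$. Such a change preserves the dense relaxations and the ranks of their moment matrices, so $\ode=j+2$ for $f$ as well. The cliques
\[
 \{1,2,3\},\ \{2,3,4\},\ \dots,\ \{N-2,N-1,N\},\ \{N,N+1\}
\]
satisfy \eqref{e:rip}. The polynomial $f$ is a sum of squares of polynomials of degree at most two, each depending on one of these cliques. Hence $f^*_2=f^*=0$.

The last overlap is $\{N\}$. At a minimizer, the digits of $x_N$ in base $\ell+1$ count the ones in the groups. So $X_{\{N\}}$ consists of $(\ell+1)^j$ real numbers and has interpolation degree $(\ell+1)^j-1$. Lemma~\ref{lem:structure}(b) now gives $\osp\ge(\ell+1)^j$.\qed

\end{document}
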